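# Alternating Minimization for the Optimal Binary Cut: Exponential Runs, PSPACE-Completeness and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ0 version of cut pursuit splits a region by alternating between a graph cut and a refit of two constants. We determine the worst case of this scheme. For scalar data and the squared loss, it makes $2^{\Theta(n)}$ updates on weighted graphs with $n$ nodes, and $2^{\Theta(\sqrt n)}$ on weighted square 8-neighbour grids. With node weights in the loss, or with two channels, computing the set it returns from a given start is PSPACE-complete. These instances use exponentially large numbers, written with polynomially many bits. We also give a repair that needs no additional graph cut. For losses with condition number $\kappa$, it makes $O(n^2\kappa^2)$ updates, up to the logarithm of an energy ratio.

## 1 Introduction

Fitting two constants separated by a short boundary is a basic step in segmentation. It is the model of Chan and Vese (2001). Under the name *optimal binary cut*, it is also the forward step of the ℓ0-cut pursuit algorithm of Landrieu and Obozinski (2016). For fixed constants the best region is a minimum cut, and for a fixed region the best constants are two means. Landrieu and Obozinski state in their Section 3.1.1 that alternating these two operations reaches a local minimum efficiently.

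We ask whether this is true. There are good reasons to expect so. With scalar data, only two numbers are passed from one cut to the next. Without the boundary term, the scheme moves a threshold monotonically along the line and stops within $n$ updates.

The boundary term changes this completely. Two means and a graph cut suffice to run a binary counter. If the squared loss has node weights, as in the map simplification experiment of Landrieu and Obozinski, they suffice to run any polynomial-space computation. The difficulty comes from the scheme itself: in each of these settings, we show how to find a local minimum in polynomial time.

### 1.1 Notations

Let $G=(V,E,w)$ be an undirected graph with $n$ nodes and positive edge weights. For $B\subset V$, we write $w(B)$ for the total weight of the edges between $B$ and $B^c$. For a quantity $y$ attached to the nodes, $y(B)=\sum_{u\in B}y_u$. In complexity statements, inputs are rationals written in binary, and poly denotes a polynomial in the input length.

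### 1.2 Problem considered

#### 1.2.1 Problem formulation

Given $\lambda>0$ and strongly convex losses $f_u:\mathbb R^d\to\mathbb R$, the energy of a binary cut is

$$Q(B,h,h')=\sum_{u\in B}f_u(h)+\sum_{u\notin B}f_u(h')+\lambda\,w(B).\tag{1}$$

The *weighted squared loss* is $f_u(h)=\frac{m_u}{2}\|h-y_u\|^2$, with masses $m_u>0$. The *squared loss* is the case $m_u=1$.

We write $Q(B)$ for the minimum of (1) over $(h,h')$. When $B\ne\varnothing,V$, we write $(h_B,h'_B)$ for the minimizer. A set is *admissible* if $Q(B)<Q(\varnothing)$. An admissible set $B$ is a *local minimum* if it minimizes $Q(\cdot,h_B,h'_B)$.

#### 1.2.2 The alternating scheme

> **Algorithm 1: Alternating scheme**
>
> Start from an admissible set $B$ and repeat:
> 1. Compute $B'\in\arg\min Q(\cdot,h_B,h'_B)$ by a graph cut.
> 2. If $Q(B',h_B,h'_B)=Q(B)$, return $B$.
> 3. Update $B\leftarrow B'$.

Each update strictly decreases $Q(B)$, so there are fewer than $2^n$ of them. For definiteness, ties are broken by taking the smallest minimizer. No tie occurs in our lower bounds.

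### 1.3 Related work

Alternation between a region and its parameters is used by Chan and Vese (2001), by Bresson et al. (2007) and, with richer colour models, by Rother et al. (2004). Other work targets the global minimum of (1). Darbon (2007) treats quantized constants. Strandmark et al. (2009) solve the problem for a fixed difference $h-h'$ and branch on that difference. Cai et al. (2019) relate local minima to level sets of total variation denoising. We know of no earlier superpolynomial lower bound for Algorithm 1 with scalar data.

Without the boundary term, Algorithm 1 is Lloyd's method with two centres, whose worst case on the line is linear (Dasgupta, 2003; Har-Peled and Sadri, 2005). Vattani (2011) proved that Lloyd's method can take exponential time in the plane. Roughgarden and Wang (2016) proved that computing its output is PSPACE-complete. Both constructions use a growing number of centres, whereas ours use two. Har-Peled and Sadri also analyse a variant that moves one point at a time, which is the closest precedent for our repair.

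Our constructions borrow three devices. Geometrically decreasing capacities make a cut evaluate a circuit (Goldschlager et al., 1982). Doubling the variables turns couplings of either sign into edges, as in roof duality (Hammer et al., 1984; Kolmogorov and Rother, 2007). A slow counter can drive a computation in a system whose energy decreases, as Orponen (1996) showed for Hopfield networks. A Hopfield network keeps one bit per unit between steps, while here all memory must pass through two means. Finally, parametric minimum cuts can have exponentially many breakpoints (Carstensen, 1983). This alone gives no lower bound, since the scheme could skip them or stop early.

## 2 Exponentially long runs

We first describe a class of machines that Algorithm 1 simulates exactly, and then program them. All propositions are proved in the appendix.

### 2.1 Threshold networks

A *network* has ordered gates $1,\dots,p$. Gate $i$ has a weight $a_i\in\mathbb Q^D$, a bias $b_i$, and couplings $J_{ij}$ of either sign to the earlier gates $j<i$. A state $z\in\{0,1\}^p$ emits the *signal* $S(z)=\sum_i a_iz_i$. The next state $z'$ is computed gate by gate:

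$$\phi_i=\langle a_i,S(z)\rangle+b_i+\sum_{j<i}J_{ij}z'_j,\qquad z'_i=1\iff\phi_i>0.\tag{2}$$

We call $\phi_i$ the *field* of the gate. The old state enters only through its signal. The *run* of the network is the sequence of states starting from $z=0$.

An edge of a graph pulls on both of its endpoints, so we must control the reaction of later gates on earlier ones. The *load* of gate $i$ is $\ell_i=\sum_{j>i}|J_{ji}|$, and its *slack* at a step is $|\phi_i|-\ell_i$. A network is *safe* if all slacks are positive throughout its run.

**Proposition 1.** *From a safe network with $p$ gates, one can compute in polynomial time an instance of (1) with $2p+2$ nodes, and an encoding $z\mapsto B(z)$, with the following properties. Each gate $i$ has a node that lies in $B(z)$ exactly when $z_i=1$. The set $B(0)$ is admissible. At every step $z\to z'$ of the run, $B(z')$ is the unique minimizer of $Q(\cdot,h_{B(z)},h'_{B(z)})$. The instance can be taken with:*

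*(a) the squared loss in dimension $d=D$;*

*(b) the weighted squared loss in dimension $d=1$, provided that $D=2$ and that each weight $a_i=(q_i,m_i)$ has either $m_i=0$, or $m_i>0$ and $\ell_i=0$.*

In case (b), the difference of the two means carries the first coordinate of the signal and their midpoint carries the second. The restriction arises because masses cannot be negative.

### 2.2 A counter

Two additional gates make a counter run twice. When the counter finishes, the first gate fires and amplifies the signal. The second gate then has enough slack to raise all the thresholds of the counter, which restarts it.

**Proposition 2.** *For each $j\ge0$ there is a network with $D=1$ and $2j+1$ gates, whose weights are positive even integers with sum $W=2\cdot13^j$. Its run has strictly increasing signals until it reaches the all-on state after $T=3\cdot2^j-2$ steps, and it then stays there. Gate $i$ always has slack at least $a_i$.*

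**Proposition 3.** *For each multiple $n\ge8$ of 4, there is a weighted graph on $n$ nodes with scalar data on which Algorithm 1, with the squared loss, makes at least $2^{n/4}$ updates. The initial set is obtained by thresholding the data at their mean. All numbers have $O(n)$ bits.*

### 2.3 Pixel grids

The construction transfers to the 8-neighbour graph of an image, where its exponent is again of the right order.

**Proposition 4.** *Consider scalar data and the squared loss on the $N\times N$ 8-neighbour grid with arbitrary positive edge weights. Algorithm 1 always makes at most $2^{O(N)}$ updates. For each multiple $N\ge8$ of 4, there is an instance on which it makes at least $2^{N/4}$.*

Large numbers are necessary here. The proof also shows that on any graph, with the squared loss and integer scalar data bounded by $U$ in absolute value, there are $O(n^2U)$ updates.

## 3 Computing with two means

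A long run might still have an outcome that is easy to predict by other methods. The next result excludes this unless P = PSPACE.

**Proposition 5.** *Given an instance of (1), an admissible initial set and a node, it is PSPACE-complete to decide whether the node lies in the set returned by Algorithm 1. This holds for the weighted squared loss with $d=1$, and for the squared loss with $d=2$. In both cases it holds even on weighted square 8-neighbour grids.*

The proof builds one network with signal $(s,r)$, organized as follows.

**Clock.** The leading digits of $s$ hold the counter of Proposition 2, which selects the instruction to execute.

**Register.** Much smaller digits of $s$ hold the memory. They are read and written back at every step.

**Relay.** The result of an instruction is too weak to overwrite a digit of $s$ directly. However, when $r$ is exactly zero, an arbitrarily weak input can switch a gate that writes to $r$. At the next step, $r$ is strong enough to trigger a change in the register.

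## 4 Finding a local minimum efficiently

### 4.1 Unions and intersections

In the instances of Proposition 3, every update adds as many nodes as it removes, and their effects on the means nearly cancel. This cannot happen in a step that only adds nodes or only removes them. We therefore let the scheme consider such steps.

> **Algorithm 2: Repaired scheme**
>
> Proceed as in Algorithm 1, but in step 3 replace $B$ by whichever of $B'$, $B\cup B'$ and $B\cap B'$ has the smallest value of $Q(\cdot)$.

Each update still uses one graph cut. From the same set, it decreases $Q$ at least as much as an update of Algorithm 1.

**Proposition 6.** *Let each $f_u$ be $\mu$-strongly convex with $L$-Lipschitz gradient, in any dimension, and let $\kappa=L/\mu$. From an admissible set $B_0$, Algorithm 2 returns a local minimum after at most*

$$\Big(1+\frac{n^2\kappa^2}{4}\Big)\ln\frac{Q(\varnothing)-\min_BQ(B)}{Q(\varnothing)-Q(B_0)}$$

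*updates. For the squared loss, this is polynomial in the input length.*

### 4.2 Arbitrary masses

The preceding bound depends on the ratio of the masses. For scalar data, a search over the difference $h-h'$ removes this dependence.

**Proposition 7.** *For the weighted squared loss with $d=1$, given an admissible set $B_0$, a local minimum $B$ with $Q(B)\le Q(B_0)$ can be computed in polynomial time.*

## 5 Conclusion

On weighted graphs, the alternating scheme for the optimal binary cut has an exponential worst case, already for scalar data. With node weights or a second channel, its outcome is PSPACE-complete to compute. Trying the union and the intersection of consecutive cuts restores a polynomial bound for well-conditioned losses. Our lower bounds concern the worst case and do not describe typical images. We leave open the case of planar graphs, and the complexity of the outcome for the unweighted squared loss with $d=1$.

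## Appendix: Proofs

### Proof of Proposition 1

For fixed $(h,h')$, put $g_u=(f_u(h')-f_u(h))/\lambda$. Then

$$Q(B,h,h')/\lambda=\text{const}-g(B)+w(B).$$

Call a node *decided* if it is known to lie on the same side in all minimizers. The *pull* on another node $u$ is $g_u$, plus the weight of its edges to decided nodes in $B$, minus the weight of its edges to decided nodes outside $B$.

Suppose the absolute value of the pull exceeds the weight of the remaining edges at $u$. Then $u$ is decided too, and it lies in $B$ exactly when the pull is positive. Otherwise, moving $u$ alone would decrease the energy.

**Nodes.** There are two anchors $\oplus,\ominus$ and two nodes per gate. Each gate node $u$ has a sign $\sigma_u=\pm1$. Every gate has one node of each sign, except that in case (b) a gate with $m_i>0$ has two positive nodes. The set $B(z)$ consists of $\oplus$, the positive nodes of the gates that are on, and the negative nodes of the gates that are off.

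We will choose the losses and $\lambda$ in terms of a large number $M$. At the constants of any $B(z)$, they will satisfy, for each node $u$ of gate $i$,

$$g_u=\sigma_u\langle a_i,S(z)\rangle+c_u+O(1/M),\qquad g_\oplus=\tfrac{M^2}2+O(M),\qquad g_\ominus=-\tfrac{M^2}2+O(M).\tag{3}$$

Here $c_u=O(M)$ is explicit and independent of $z$. The implied constants are at most $2^{\rm poly}$ and do not depend on $M$ or $z$.

**Losses in case (a).** Put $y_u=\sigma_ua_i$, $y_\oplus=-Me_1$, $y_\ominus=Me_1$ and $\lambda=4/(p+1)$. Both sides of $B(z)$ have $p+1$ nodes. With $\bar a=\sum_ia_i$, the means are

$$h=-h'=\frac{y_\oplus-\bar a+2S(z)}{p+1}.$$

Hence every node has $g_u=2\langle y_u,h\rangle/\lambda=\langle y_u,S(z)\rangle+\frac12\langle y_u,y_\oplus-\bar a\rangle$. This gives (3).

**Losses in case (b).** The anchors have mass $M$ and values $y_\oplus=1$, $y_\ominus=-1$. A node $u$ of gate $i$ has mass $m_u=m_i$ if $m_i>0$, and $m_u=1/M$ otherwise. Its value is defined by $q_u:=m_uy_u=\sigma_uq_i$. Put $\lambda=4/M$.

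In this paragraph, $q(\cdot)$ and $m(\cdot)$ sum over gate nodes only. For $B=B(z)$,

$$h=\frac{M+q(B)}{M+m(B)}=1+\frac{q(B)-m(B)}M+O(M^{-2}),\qquad h'=-1+\frac{q(B^c)+m(B^c)}M+O(M^{-2}).$$

Every node satisfies $\lambda g_u=m_uy_u(h-h')-m_u(h^2-h'^2)/2$. This gives (3) for the anchors. For a gate node it gives

$$\lambda g_u=2q_u-\frac{(q_u+m_u)(q(V)+m(V))}{M}+\frac2M\big(q_u\,q(B)+m_u\,m(B)\big)+O(M^{-2}).$$

If $S(z)=(s,r)$, then $q(B)=2s-\sum_{i:m_i=0}q_i$ and $m(B)=2r+O(1/M)$. Substituting proves (3).

**Edges.** Let $u$ be a node of gate $i$. For each $J_{ij}\ne0$, join $u$ with weight $|J_{ij}|/2$ to the node of gate $j$ that has sign $\sigma_u\operatorname{sign}(J_{ij})$. That node exists because $\ell_j>0$. Next put

$$\beta_u=\sigma_u\Big(b_i+\tfrac12\sum_{j<i}J_{ij}\Big)-c_u.$$

Join $u$ with weight $|\beta_u|$ to $\oplus$ if $\beta_u>0$, and to $\ominus$ if $\beta_u<0$.

**Simulation.** The total edge weight is $O(M)$. By (3), for large $M$ the anchors are decided, with $\oplus\in B$ and $\ominus\notin B$.

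Suppose the nodes of gates $1,\dots,i-1$ are decided and agree with $B(z')$. For a node $u$ of gate $i$, the edge to gate $j<i$ contributes $\sigma_uJ_{ij}(z'_j-\frac12)$ to the pull. The total pull is therefore $\sigma_u\phi_i+O(1/M)$. The remaining edges at $u$ lead to later gates and weigh at most $\ell_i$.

All slacks in the run are positive rationals with a common denominator of polynomial length, so they are at least $2^{-\rm poly}$. For a suitable $M=2^{\rm poly}$, the node $u$ is thus decided and agrees with $B(z')$. Induction on $i$ proves the simulation.

Finally, with masses now including the anchors,

$$Q(\varnothing)-Q(B)=\frac{m(B)m(B^c)}{2m(V)}\|h_B-h'_B\|^2-\lambda w(B).$$

For $B=B(0)$ this equals $\lambda(M^2/4+O(M))$ in both cases, which is positive for large $M$. ∎

### Proof of Proposition 2

For an input signal $s$, each field will have the form $a_i(s-\theta_i)$. The threshold $\theta_i$ is affine in the new values of earlier gates. We add to the induction hypothesis that any input $s\ge W$ turns all gates on, and any input $s\le-W$ turns all gates off, with slacks at least $a_i$.

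For $j=0$, take one gate with weight 2 and threshold $-1$.

Given a counter with total weight $W$ and signals $0=s_0<\dots<s_T=W$, place two gates before it:

- a gate $\rho$ with weight $6W$ and threshold $4W$;
- a gate $\alpha$ with weight $6W$ and threshold $W-1$.

Raise every old threshold by $12Wz'_\rho$. The load of $\rho$ is $12W^2$, the load of $\alpha$ is zero, and the other loads do not change. Since $s_t\le W-2$ for $t<T$, the new network behaves as follows.

| Input | $\rho$ | $\alpha$ | Effective input of old gates | New signal |
|---|---|---|---|---|
| $s_t$, $t<T$ | off | off | $s_t$ | $s_{t+1}$ |
| $W$ | off | on | $W$ | $7W$ |
| $7W$ | on | on | $-5W$ | $12W$ |
| $12W+s_t$, $t<T$ | on | on | $s_t$ | $12W+s_{t+1}$ |
| $\ge13W$ | on | on | $\ge W$ | $13W$ |
| $\le-13W$ | off | off | $\le-W$ | $0$ |

In every row, $|s-4W|\ge3W$. So $\rho$ has slack at least $18W^2-12W^2\ge6W$. Also $|s-(W-1)|\ge1$, so $\alpha$ has slack at least $6W$. The induction hypothesis covers the old gates. The new total weight is $13W$ and the new length is $2T+2$. ∎

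### Proof of Proposition 3

Apply Proposition 1(a) to the counter with $n=4j+4$. The number of updates is $3\cdot2^j-2\ge2^{j+1}=2^{n/4}$. The data have mean zero, and $B(0)$ is exactly the set of nodes with negative values. The parameters of the counter are integers of size $2^{O(n)}$, so $M=2^{O(n)}$ suffices. ∎

### Proof of Proposition 4

**Transfer to a grid.** Take an instance given by Proposition 1, with $N$ nodes. Write its nodes in order along the first row of the grid. To obtain the next row from an odd-numbered row, swap columns $(1,2),(3,4),\dots$. From an even-numbered row, swap columns $(2,3),(4,5),\dots$.

Each node then occupies a path of $N$ pixels, its *wire*, which is connected in the 8-neighbour grid. The $N$ rounds of this odd-even transposition network reverse the order. Any two wires are therefore swapped in some round, and so are adjacent in one of the $N$ rows.

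Give each pixel the loss of its node. For each original edge $uv$, give weight $Nw_{uv}$ to one grid edge between the two wires. Give the edges along the wires a weight $2^{\rm poly}$ large enough that no minimum cut severs them. This is possible because $h,h'$ stay in the convex hull of the data.

If the other edges have weight zero, the energy of a union of wires is $N$ times the original energy, so the run is reproduced. Its minimizers are unique, with gaps of at least $2^{-\rm poly}$, and the initial set is admissible by such a margin too. The other edges can therefore be given a small positive weight $2^{-\rm poly}$. Applying this to Proposition 3 gives the lower bound.

**Counting polygon vertices.** Fix a sub-rectangle $R$, the labels of the pixels outside $R$, and the cardinality $|B\cap R|$. Take the convex hull of the resulting points $(y(B),w(B))$. Let $P(R)$ be the largest possible number of vertices of this polygon, with $P(\varnothing)=1$.

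Halve the longer side of $R$ by a line of $b$ pixels. This leaves two non-adjacent rectangles $R_1,R_2$. Once the labels of the line and $|B\cap R_1|$ are fixed, the hull is a translate of the Minkowski sum of a polygon for $R_1$ and one for $R_2$. In the plane, vertex counts are subadditive under Minkowski sums and under hulls of unions. Hence

$$P(R)\le2^b(|R|+1)\big(P(R_1)+P(R_2)\big).$$

The recursion has depth $O(\log N)$, and the values of $b$ along a branch sum to $O(N)$. Thus $P:=P(V)=2^{O(N)}$.

**Counting updates.** Let $B_t$ be the iterates and put $\Delta_t=h_{B_t}-h'_{B_t}$. Among sets of its cardinality, $B_{t+1}$ minimizes $\lambda w(B)-\Delta_ty(B)$. So for $t\ge1$, the pair $(|B_t|,y(B_t))$ determines $w(B_t)$, and hence $Q(B_t)$. These pairs are therefore all distinct. On any graph, this gives the bound $O(n^2U)$ for integer data.

At most $nP$ iterates with $t\ge1$ give a vertex of the polygon for their cardinality. If $B_{t+1}$ does not, it lies inside an edge of slope $\Delta_t/\lambda$. This leaves at most $nP$ values of $\Delta_t$. Since $\Delta_t$ and $|B_t|$ determine $y(B_t)$, there are at most $n^2P+1$ such steps. The total is $2^{O(N)}$. ∎

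### Proof of Proposition 5

Algorithm 1 runs in polynomial space, which gives membership. For hardness we use the following problem: given a Boolean circuit $C:\{0,1\}^k\to\{0,1\}^k$, compute the first bit of its $2^k$-th iterate at 0. This is PSPACE-hard, since $C$ can be the transition map of a polynomial-space machine whose halting configurations are fixed points.

**The program.** We use a register of $2k$ bits $(x,x')$, initially zero. An *instruction* names one bit and a direction, and sets or clears that bit if a given condition on the register holds.

One application of $C$ takes $4k$ instructions. For each $i$, clear $x'_i$ if it is 1, and then set it if $C(x)_i=1$. Next, for each $i$, clear $x_i$ if it is 1, and then set it if $x'_i=1$. A bit is only ever set when it is 0 and cleared when it is 1. The whole program has $H=4k2^k$ instructions, indexed by $\tau=0,\dots,H-1$.

**Boolean blocks.** Any circuit of $K$ NAND gates can be appended to a network at a scale $\delta>0$. Its $l$-th gate, with inputs $i$ and $j$, gets weight zero and field

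$$\delta8^{-l}\big(\tfrac32-z'_i-z'_j\big).$$

The block puts a load of at most $\frac27\delta$ on each earlier gate, and at most $\frac27\delta8^{-l}$ on its own $l$-th gate. Its slacks therefore exceed $\delta8^{-K}/5$.

The network has signal $(s,r)$ and five consecutive blocks.

*1. Clock.* Take the counter of Proposition 2 with $j=O(k)$ and $T>3H+1$, acting on $s$. Denote its signals by $s_0,\dots,s_T=W$. A perturbation of its input by less than $\frac12$ leaves its outputs unchanged and its slacks at least 1.

*2. Control.* This is a Boolean block of scale 1. At step $t$, it reads the new state of the clock and computes the binary digits of $\hat t=\min(t,T)$ and of $\hat s=s_{\hat t-1}$. The recursion in the proof of Proposition 2 gives circuits of polynomial size for both. It also computes the following enabling bits.

- The bit $e$ is 1 exactly when $\hat t\equiv1\pmod 3$ or $\hat t>3H$.
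- The bit $e_l^+$ is 1 exactly when $\hat t=3\tau+2$ with $\tau<H$, and instruction $\tau$ sets bit $l$.
- The bit $e_l^-$ is defined likewise for instructions that clear bit $l$.

Let $\gamma_1=2^{-\rm poly}$ be a lower bound on the slacks of this block. Choose positive rationals $\nu\le1$ and $\varepsilon$, of polynomial length, with

$$(8k+3)\nu^2<\gamma_1,\qquad4(W+1)8^{2k}\varepsilon\le\nu^2.\tag{4}$$

*3. Register.* For $l=2k-1,\dots,0$, in this order, there is a gate of weight $(\varepsilon8^l,0)$. Writing $\xi'_l$ for its new value, its field is

$$\varepsilon8^l\Big(s-\hat s-\sum_{l'>l}\varepsilon8^{l'}\xi'_{l'}-\tfrac12\varepsilon8^l\Big).$$

Suppose $s-\hat s=X(\xi):=\varepsilon\sum_l8^l\xi_l$ for a bit vector $\xi$. By induction from the top digit, the bracket equals $\varepsilon8^l(\xi_l-\frac12+\omega_l)$ with $0\le\omega_l<\frac17$, so $\xi'=\xi$. The load on digit $l$ from lower digits is less than $(\varepsilon8^l)^2/7$. All slacks therefore exceed $\varepsilon^2/5$.

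If instead $s-\hat s\ge2$, every bracket is at least 1. All digits then turn on, with the same bound on the slacks.

*4. Test.* This is a Boolean block of scale $\varepsilon^2/5$ that computes a bit $c$ from $\hat t$ and $\xi'$. If $\hat t=3\tau+1$ with $\tau<H$, then $c$ is the condition of instruction $\tau$. If $\hat t=3H+1$, then $c$ is the first bit of $x$. Otherwise $c=0$. Choose $\eta=2^{-\rm poly}$ smaller than $\nu^2$ and than all slacks of this block.

*5. Relay.* There is one *writer*, with weight $(0,\nu)$ and field

$$\nu r+\eta\big(c-\tfrac12\big)-2\nu^2(1-e).$$

For each digit $l$ and each sign there is a *reader*, with weight $(\pm\varepsilon8^l,\nu)$ and field

$$\pm\varepsilon8^ls+\nu r-\tfrac12\nu^2-2\nu^2(1-e_l^\pm).$$

Suppose $r\in\{0,\nu\}$ and $0\le s\le W+1$. By (4), $\varepsilon8^ls\le\nu^2/4$. All these fields are then nonzero, and:

- a disabled relay gate is off;
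- an enabled reader is on exactly when $r=\nu$;
- the enabled writer is on exactly when $r=\nu$ or $c=1$.

**The run.** We claim that after step $3\tau$, for $\tau\le H$, the relay is off and the register holds the contents $\xi$ produced by the first $\tau$ instructions. This is true for $\tau=0$.

Assume it for some $\tau<H$. Let $c$ be the condition of instruction $\tau$ and let $\xi^+$ be its result. The next three steps are as follows.

| Step | Input $(s-\hat s,\ r)$ | New register | Relay gates that are on |
|---|---|---|---|
| $3\tau+1$ | $(X(\xi),0)$ | $\xi$ | the writer, if $c=1$ |
| $3\tau+2$ | $(X(\xi),c\nu)$ | $\xi$ | the enabled reader, if $c=1$ |
| $3\tau+3$ | $(X(\xi^+),c\nu)$ | $\xi^+$ | none |

The last input arises because the enabled reader adds $\pm c\,\varepsilon8^l=X(\xi^+)-X(\xi)$ to $s$. By (4), $0\le X<\frac12$, so the clock is undisturbed. This proves the claim.

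At step $3H+1$, the writer takes the value of the answer. Afterwards it stays enabled, the readers are disabled and $c=0$, so it keeps that value. For $t>T$ we have $s-\hat s\ge s_T-s_{T-1}\ge2$. The register then turns all on, and the network reaches a fixed point.

**Safety.** It remains to check the loads between blocks. A clock gate receives less than 1. A register gate receives less than $\varepsilon^2/5$, and a test gate at most $\eta$. Relay gates have no load. A control gate receives at most:

- $(4k+1)\cdot2\nu^2$ from the relay;
- $2W\varepsilon8^{2k}\le\nu^2/2$ from the register;
- $\varepsilon^2/5\le\nu^2/2$ from the test.

These sum to at most $(8k+3)\nu^2<\gamma_1$. The network is therefore safe.

Only relay gates have a nonzero second coordinate. That coordinate is positive and their load is zero, so both cases of Proposition 1 apply. The set returned by Algorithm 1 contains a positive node of the writer exactly when the answer is 1. The transfer in the proof of Proposition 4 gives the statement for grids. ∎

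### Proof of Proposition 6

Consider an update from $B$, and write $(h,h')=(h_B,h'_B)$. The function $F=Q(\cdot,h,h')$ is submodular:

$$F(B\cup B')+F(B\cap B')\le F(B)+F(B').$$

Since $B'$ minimizes $F$, each term on the left is at most $F(B)=Q(B)$. As $B'\ne B$, one of these two sets differs from $B$. Call it $A$.

The function $\psi(x)=Q(A,h+x,h'+x)$ has an $nL$-Lipschitz gradient. The corresponding function for $B$ has zero gradient at 0, and $A$ and $B$ are nested. Hence

$$\nabla\psi(0)=\pm\sum_{u\in A\triangle B}\big(\nabla f_u(h)-\nabla f_u(h')\big).$$

Each summand has inner product at least $\mu\|h-h'\|^2$ with $h-h'$. So $\|\nabla\psi(0)\|\ge\mu\|h-h'\|$, and

$$Q(A)\le\min\psi\le Q(B)-\frac{\mu^2\|h-h'\|^2}{2nL}.$$

On the other hand, using the single constant $(h+h')/2$ on all of $V$ gives

$$Q(\varnothing)-Q(B)\le nL\|h-h'\|^2/8.$$

Each update therefore multiplies $Q(\varnothing)-Q(B)$ by at least $1+4/(n\kappa)^2$. The bound follows from $1/\ln(1+x)\le1+1/x$. For the squared loss, $\kappa=1$ and the energy ratio is a rational of polynomial length. ∎

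### Proof of Proposition 7

For $\Delta\ge0$, let $\varphi_B(\Delta)=\min_cQ(B,c+\frac\Delta2,c-\frac\Delta2)$ and $\varphi=\min_B\varphi_B$. For $B=\varnothing$ or $V$, the function $\varphi_B$ is the constant $Q(\varnothing)$. Otherwise,

$$\varphi_B(\Delta)=Q(B)+\frac{m(B)m(B^c)}{2m(V)}(\Delta-\Delta_B)^2,\qquad\Delta_B=h_B-h'_B.$$

For fixed $\Delta>0$, the cost of putting $u$ in $B$ is $m_u\Delta(c-y_u)$, which is affine and increasing in $c$. A parametric maximum flow (Gallo et al., 1989) finds in polynomial time a chain of sets containing a minimizer for every $c$. We can thus compute $\varphi(\Delta)$ and a set attaining it, as in Strandmark et al. (2009).

Let $R=\max y-\min y$. We have $\varphi_B(0)=Q(\varnothing)+\lambda w(B)$ and $|\Delta_B|\le R$, so $\varphi_B(2R)\ge\varphi_B(0)$. Hence

$$\varphi(0)=\varphi(2R)=Q(\varnothing)>Q(B_0)\ge\varphi(|\Delta_{B_0}|).$$

Start from the triple $0<|\Delta_{B_0}|<2R$. Repeatedly insert the two midpoints, and keep the best of the three interior points together with its two neighbours. The middle value never increases and remains the smallest of the triple. The largest gap is at least halved each time.

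On every such interval, $\varphi$ attains its minimum at an interior point $\Delta^*$, with $\varphi(\Delta^*)\le Q(B_0)$. Any $B$ attaining $\varphi(\Delta^*)$ is admissible, and $\varphi_B$ has a local minimum at $\Delta^*$. Thus $\Delta^*=\Delta_B$. For every set $A$,

$$Q(B)=\varphi(\Delta_B)\le Q(A,h_B,h'_B),$$

so $B$ is a local minimum.

All the numbers $\Delta_B$ are rationals with denominators at most some $K=2^{\rm poly}$. After polynomially many halvings, the interval is shorter than $K^{-2}$. Then $\Delta^*$ is the only such rational in it, and continued fractions recover it. One more evaluation of $\varphi$ gives $B$. ∎

## References

Bresson, X., Esedoḡlu, S., Vandergheynst, P., Thiran, J.-P., and Osher, S. (2007). Fast global minimization of the active contour/snake model. *J. Math. Imaging Vision*.

Cai, X., Chan, R., Schönlieb, C.-B., Steidl, G., and Zeng, T. (2019). Linkage between piecewise constant Mumford-Shah model and ROF model and its virtue in image segmentation. arXiv:1807.10194.

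Carstensen, P. (1983). Complexity of some parametric integer and network programming problems. *Math. Programming*.

Chan, T. and Vese, L. (2001). Active contours without edges. *IEEE Trans. Image Processing*.

Darbon, J. (2007). A note on the discrete binary Mumford-Shah model. *MIRAGE*.

Dasgupta, S. (2003). How fast is k-means? *COLT*.

Gallo, G., Grigoriadis, M., and Tarjan, R. (1989). A fast parametric maximum flow algorithm and applications. *SIAM J. Computing*.

Goldschlager, L., Shaw, R., and Staples, J. (1982). The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.*

Hammer, P., Hansen, P., and Simeone, B. (1984). Roof duality, complementation and persistency in quadratic 0–1 optimization. *Math. Programming*.

Har-Peled, S. and Sadri, B. (2005). How fast is the k-means method? *Algorithmica*.

Kolmogorov, V. and Rother, C. (2007). Minimizing nonsubmodular functions with graph cuts: a review. *IEEE Trans. PAMI*.

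Landrieu, L. and Obozinski, G. (2016). Cut pursuit: fast algorithms to learn piecewise constant functions. *AISTATS*, PMLR 51.

Orponen, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation*.

Rother, C., Kolmogorov, V., and Blake, A. (2004). GrabCut: interactive foreground extraction using iterated graph cuts. *ACM Trans. Graphics*.

Roughgarden, T. and Wang, J. (2016). The complexity of the k-means method. *ESA*.

Strandmark, P., Kahl, F., and Overgaard, N. (2009). Optimizing parametric total variation models. *ICCV*.

Vattani, A. (2011). k-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*
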